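# Counterfactual Inference in Duration Models with Endogenous Time-Varying Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what one censored spell per individual identifies when a time-varying covariate and the exit hazard are both driven by unobserved heterogeneity of unrestricted dimensionality. Each individual has her own rates of switching between covariate values and her own hazard function. The data determine the distribution of these types among survivors up to Doob transforms, and in general no further. If switching rates are constant over the spell and the covariate has no effect at its first instant, then the counterfactual duration distribution and the distribution of individual effects among survivors are identified. No exogeneity, instrument, proportional hazard or repeated spell is needed. For a binary covariate we obtain the minimax rates: $n^{-1/5}$ for a weighted average effect on duration dependence, $n^{-\Theta(1/\log\log n)}$ for the counterfactual exit probability, and $\log\log n/\log n$ for the distribution of individual effects.

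*Keywords:* Counterfactual policy effect, Duration dependence, Endogeneity, Unobserved heterogeneity, Mixtures of Markov chains

*JEL Classification:* C14, C41, C24

## 1 Introduction

Evaluating a policy with duration data meets two obstacles. Individuals select into the covariate that the policy would change, and those who remain in a spell differ from those who have left. Because of the second obstacle, even a randomized comparison of hazards need not describe the effect on anyone's hazard (Hernán, 2010).

Su (2019) studies the nonseparable model $T=\varphi(X,\varepsilon)$, in which $\varepsilon$ has unrestricted dimensionality. That paper estimates the distribution of $T^*=\varphi(X^*,\varepsilon)$ from censored data, in order to learn how a policy changes duration dependence and whether it helps the long-term unemployed. Its covariates are exogenous and fixed over time, and it lists the relaxation of each restriction as an open direction.

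The objective of this paper is to show that variation over time can replace exogeneity. We consider a covariate path $X(\cdot)$ with finitely many values and the duration

$$T=\inf\{t:\Lambda(t|X,\varepsilon)\ge \mathcal E\},\qquad \Lambda(t|X,\varepsilon)=\int_0^t\lambda_{X(u)}(u;\varepsilon)\,du,\tag{1}$$

where $\mathcal E$ is unit exponential. The covariate moves from $a$ to $b$ at a rate $q_{ab}(u;\varepsilon)$ that depends on the same $\varepsilon$. For example, $X$ may record part-time work during a benefit spell, and those who take such work readily may also gain most from it. Apart from bounds, the joint law of the functions $q$ and $\lambda$ is unrestricted.

Theorem 1 characterizes observational equivalence in this model completely. The reason so much is identified is that a very brief round trip of the covariate multiplies an individual's likelihood by a product of her own switching rates. The frequencies of such trips therefore reveal moments of the latent types. Theorem 2 turns the characterization into point identification of policy effects. One of its parts allows the confounding itself to vary over the spell. Theorem 3 gives upper and lower bounds on the rates of estimation. In particular, no polynomial rate is possible for the counterfactual distribution, whereas Su (2019) attains $\sqrt n$ under exogeneity.

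The closest earlier result is the timing-of-events theorem of Abbring and van den Berg (2003). For single spells it allows one endogenous and irreversible switch, and it imposes a mixed proportional structure on both the switch and the exit. We drop that structure and require instead that switches be reversible. With exogenous covariates, Elbers and Ridder (1982) and Heckman and Singer (1984) identify a scalar multiplicative frailty. Heckman and Taber (1994), Brinch (2007) and Ruf and Wolter (2020) use time variation to weaken the conditions. Botosaru (2020) allows Lévy heterogeneity, Bonev (2020) relaxes separability, and Liu (2026) derives identified sets for individual hazards. The case-crossover design (Maclure, 1991) uses changes in exposure within a person, but targets a common hazard ratio.

Theorem 1 is also a uniqueness theorem for mixtures of time-inhomogeneous Markov chains observed once on a bounded interval. Diaconis and Freedman (1980) use infinite trajectories, and Browning and Carro (2014) identify finitely many types from short panels. The invariants below are a form of the reciprocal characteristics by which Conforti and Léonard (2017) decide whether two chains have the same bridges. To our knowledge, it is new that their distribution can be recovered from a mixture.

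Throughout, a dot denotes a time derivative, $W_1$ is the Wasserstein distance, and $K$ is a constant that may change from line to line and depends only on the bound $B$ of Assumption B.

Section 2 presents the model, the identification results and the estimators. Section 3 gives the rates, and Section 4 concludes. Proofs are in the Appendix.

## 2 Model and estimation

### 2.1 Setup and objects of interest

Follow-up ends at a finite time $\tau$, and $T=\infty$ if there is no exit by then. The covariate takes values in a finite set $\mathcal X$ with at least two elements. This set is the vertex set of a connected undirected graph, and $a\sim b$ means that a switch between $a$ and $b$ is possible.

A *type* $\omega=(x_0,q,\lambda)$ consists of:

- an initial value $x_0\in\mathcal X$;
- positive Lipschitz functions $q_{ab}$ on $[0,\tau]$, for $a\sim b$;
- bounded measurable functions $\lambda_a\ge0$ on $[0,\tau]$, for $a\in\mathcal X$.

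We use the uniform norm for $q$ and the $L^1$ norm for $\lambda$. We identify $\varepsilon$ with the individual's type and call its Borel law $\nu$ a *population*.

**Assumption M** (Model)

- **M1** Given $\varepsilon=(x_0,q,\lambda)$, the process $X$ is a Markov chain started at $x_0$ with rates $q$.
- **M2** $T$ is given by (1), and $\mathcal E$ is independent of $(\varepsilon,X)$.
- **M3** Under $\nu$, the functions $q$, $1/q$, $|\dot q|$ and $\lambda$ are almost surely bounded by some constant, which need not be known.

The substantive restriction is that, given the type, past covariate values matter only through the current one. Since $\nu$ is arbitrary, $\varepsilon$ may contain whole paths of unobserved shocks.

A policy replaces $X$ by $X^*=\pi(X)$, where $\pi$ is measurable and $X^*(u)$ depends only on $X_{[0,u]}$. The duration $T^*$ is obtained by putting $X^*$ in (1). The *individual cumulative hazard effect* is

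$$D(t)=\Lambda(t|X^*,\varepsilon)-\Lambda(t|X,\varepsilon).$$

Because $\mathbb P(T>t|X,\varepsilon)=e^{-\Lambda(t|X,\varepsilon)}$, we have

$$1-F_{T^*}(t)=\mathbb E\big[\mathbf 1\{T>t\}e^{-D(t)}\big].\tag{2}$$

Hence the cumulative hazard policy effect of Su (2019) is $\triangle_\Lambda(t)=-\log\mathbb E[e^{-D(t)}|T>t]$. It is one exponential moment of the individual effects among long-term survivors. We seek their whole distribution.

### 2.2 Nonparametric identification and estimation

**Assumption D** (Data)

- **D1** We observe $n$ independent copies of $Y=\min\{T,C\}$, $\delta=\mathbf 1\{T\le C\}$ and $X_{[0,Y]}$, up to the end of follow-up. A spell with $Y>\tau$ is recorded as such.
- **D2** $C$ is independent of $(\varepsilon,X,\mathcal E)$, and $\mathbb P(C>\tau)>0$.

For identification, D2 serves only to recover the law of the uncensored spell on $[0,\tau]$. Any censoring scheme that permits this would do.

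Let $g=(g_a)_{a\in\mathcal X}$ be positive Lipschitz functions of time, and let $(Qg)_a=\sum_{b\sim a}q_{ab}(g_b-g_a)$. The *Doob transform* $\omega^g$ of $\omega$ has the same initial value and

$$q^g_{ab}=q_{ab}\frac{g_b}{g_a},\qquad \lambda^g_a=\lambda_a-\frac{\dot g_a+(Qg)_a}{g_a}.\tag{3}$$

It is a type whenever $\lambda^g\ge0$.

To describe what (3) preserves, fix a root $o\in\mathcal X$ and a spanning tree. Let $r_a(u)$ be the product of the rates $q(u)$ along the tree from $o$ to $a$, with $r_o=1$. Put

$$V_a=\lambda_a+\sum_{b\sim a}q_{ab},\qquad c_{ab}=\frac{r_aq_{ab}}{r_b},\qquad \kappa_a=V_a-V_o+\frac{\dot r_a}{r_a}.$$

The *signature* $\Gamma_t(\omega)$ consists of $x_0$ and the continuous functions $c_{ab}$ and $\int_0^\cdot\kappa_a$ on $[0,t]$. By Lemma 1, two types have the same $\Gamma_\tau$ exactly when one is a Doob transform of the other.

**Theorem 1.** *Under Assumptions M and D, two populations are observationally equivalent if and only if they give the same measure*

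$$\mathbb P\big((\Gamma_t(\varepsilon),X(t))\in\cdot\,,\;T>t\big)$$

*for every $t\in(0,\tau]$. In that case they also give the same joint law to $(\Gamma_t(\varepsilon),X_{[0,t]})$ on $\{T>t\}$.*

A *model* is a set $\mathcal T$ of types. Its populations are those carried by a Borel subset of $\mathcal T$.

**Corollary 1.** *Let $\psi$ be a Borel map from types to a Polish space.*

*(i) Suppose that $\psi(\omega)=\psi(\omega^g)$ whenever $\omega,\omega^g\in\mathcal T$. Then the joint law of $(\psi(\varepsilon),X)$ given $T>\tau$ is identified in $\mathcal T$.*

*(ii) Suppose that $\psi(\omega)\ne\psi(\omega^g)$ for two types $\omega,\omega^g$, where the hazards of $\omega$ are bounded away from zero. Then the law of $\psi(\varepsilon)$ given $T>\tau$ is not identified in the model of all types.*

Part (i) reduces a question about infinite-dimensional mixtures to a calculation with two types. The next theorem carries out that calculation.

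**Theorem 2.** *Suppose that Assumptions M and D hold, and let $t\in(0,\tau]$.*

*(i) Let each individual's switching rates be constant in time. Center each effect function $\lambda_b-\lambda_a$ at its average over $[0,t]$. Then the joint law of the centered functions on $[0,t]$ and $X_{[0,t]}$, given $T>t$, is identified.*

*(ii) Suppose in addition that $v^{-1}\int_0^v(\lambda_b-\lambda_a)\to0$ as $v\downarrow0$, for every individual and all $a,b$. Then, for every policy, $F_{T^*}(t)$ and $\triangle_\Lambda(t)$ are identified. So is the joint law of $q$ and $(D(u))_{u\le t}$ given $T>t$.*

*(iii) Suppose instead that $X=(X_1,X_2)$, where each component takes at least three real values. Given $\varepsilon$, let the components be independent Markov chains whose rates may vary over time. Let*

$$\lambda_{(a_1,a_2)}(u)=\theta(u)\exp\{\beta_1(u)a_1+\beta_2(u)a_2\},$$

*where $\theta>0$, $\beta_1\neq0$ and $\beta_2\ne0$ are individual-specific functions. Then the joint law of $(\theta,\beta_1,\beta_2,X)$ in the whole population is identified, and so is $F_{T^*}(t)$ for every policy.*

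Part (i) places no restriction on the shape of the hazards. It identifies the distribution of the individual *changes in duration dependence* caused by the covariate.

The condition in part (ii) concerns one instant, so no pre-treatment period is needed. It holds when effects build up gradually. It also holds when all hazards start continuously from zero, as log-normal and inverse Gaussian hazards do.

In part (iii), both covariates may be confounded with the baseline hazard and with the coefficients, in a way that changes over the spell.

The extra condition in part (ii) cannot simply be dropped. Take $\mathcal X=\{0,1\}$, $x_0=0$, and the types

$$q_{01}=\gamma,\quad q_{10}=1/\gamma,\quad\lambda_0=2-\gamma,\quad\lambda_1=2-1/\gamma .$$

The density of following a path $x$ and surviving to $t$ is $e^{-2t}\gamma^{x(t)}$. The single type $\gamma=1$ is therefore observationally equivalent to the equal mixture of $\gamma=1/2$ and $\gamma=3/2$. Under $X^*\equiv1$, their survival functions are $e^{-t}$ and $(1+e^{-4t/3})/2$.

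For estimation we consider a quantitative version of part (ii).

**Assumption B** (Bounds) $\mathcal X=\{0,1\}$, $\tau=1$, and for a known $B\ge3$:

- **B1** $q_{01}$ and $q_{10}$ are constant in time and lie in $[1/B,B]$.
- **B2** $\lambda_a\le B$ and $|\lambda_1(u)-\lambda_0(u)|\le Bu$.
- **B3** $\mathbb P(C>1)\ge1/B$.

The hazards need not be continuous. Write

$$c=q_{01}q_{10},\qquad \kappa=q_{10}-q_{01}+\lambda_1-\lambda_0,\qquad \Lambda_a=\int_0^1\lambda_a,\qquad w=\exp(-q_{x_0,1-x_0}-\Lambda_{x_0}).$$

Thus $w$ is the individual's probability of surviving without a switch. We study three targets.

The first is an average effect on duration dependence. Let $\phi=-1$ on $[0,1/2]$ and $\phi=1$ afterwards, and put

$$\vartheta=\frac{\mathbb E\big[wc\int_0^1\phi\,(\lambda_1-\lambda_0)\big]}{\mathbb E[wc]}.$$

This is the late effect minus the early effect, averaged over survivors whose covariate made a single round trip of vanishing length. The second target is $F_{T^*}(1)$ for the policy $X^*\equiv1$. The third is

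$$G=\frac{\mathbb E[e^{-\Lambda_0}\mathbf 1\{\Lambda_1-\Lambda_0\in\cdot\}]}{\mathbb E[e^{-\Lambda_0}]},$$

the distribution of individual effects among those who would survive if never treated.

To estimate $\vartheta$, let $h=n^{-1/5}$. Let $A_i$ indicate that $Y_i>1$ and that $X_i$ switches exactly twice, at times $s_i<s_i'\le s_i+h\le1$. Define

$$\hat\vartheta=\frac{\sum_iA_i\,(1-2X_i(0))\,\phi(s_i)\,\{6-12(s_i'-s_i)/h\}}{h\sum_iA_i},$$

truncated to $[-B,B]$, with $0/0=0$.

For the other two targets we use the minimum distance method of Yatracos (1985). Let $P_\nu(A)=\mathbb P(X\in A,T>1)$. Let $f^\nu$ be its density with respect to counting measure on sequences of values and Lebesgue measure on switching times. With $\hat F_T$ the Kaplan-Meier estimator, set

$$\hat P(A)=\{1-\hat F_T(1)\}\,\frac{\#\{i:Y_i>1,\ X_i\in A\}}{\#\{i:Y_i>1\}}.$$

Let $\mathcal N_n$ be a smallest set of populations satisfying B1–B2 whose densities form an $n^{-1/5}$-net, in $L^1$, of all such densities. Let $\mathcal Y_n$ consist of the sets $\{f^{\nu'}>f^{\nu''}\}$ with $\nu',\nu''\in\mathcal N_n$. Define

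$$\hat\nu=\arg\min_{\nu'\in\mathcal N_n}\ \max_{A\in\mathcal Y_n}|P_{\nu'}(A)-\hat P(A)|.$$

We estimate $F_{T^*}(1)$ and $G$ by their values under $\hat\nu$.

## 3 Asymptotic theory

### 3.1 Representations

Let $\iota=1-2x_0$ and $p(s,s')=c\exp(-\iota\int_s^{s'}\kappa)$. For a given type, the density of surviving with $k$ round trips on the disjoint intervals $[s_i,s_i']$ is

$$w\prod_{i=1}^kp(s_i,s_i').\tag{4}$$

This product form lets us represent moments of

$$U=(U_1,U_2,U_3)=\Big(c,\ c\,(q_{10}-q_{01}),\ c\int_0^1\kappa\Big)$$

as series of linear functionals of $f^\nu$. The result is a quantitative form of identification.

**Proposition 1.** *Let $\nu,\nu'$ satisfy B1–B2, and let $\rho=\|f^\nu-f^{\nu'}\|_1$. For $a\in\{0,1\}$ and every monomial $U^\alpha$ of total degree $k\ge0$,*

$$\Big|\int\mathbf 1\{x_0=a\}\,w\,U^\alpha\,d(\nu-\nu')\Big|\le K^{k+1}\,k!\,\rho^{1/32}.$$

What matters is that the exponent of $\rho$ does not depend on $k$. Shrinking all $k$ round trips at the same speed would give an exponent of order $1/k$. We instead give each trip its own scale, as in the sparse grids of Smolyak (1963).

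### 3.2 Asymptotic properties

Let $\ell_n=\log n/\log\log n$. Below, infima are over all estimators, and suprema are over all populations and censoring laws satisfying Assumptions M, D and B.

**Theorem 3.** *For all sufficiently large $n$:*

*(i)* $\quad K^{-1}n^{-1/5}\le\inf\sup\mathbb E|\tilde\vartheta-\vartheta|\le Kn^{-1/5}$;

*(ii)* $\quad e^{-K\ell_n}\le\inf\sup\mathbb E|\tilde F-F_{T^*}(1)|\le e^{-\ell_n/K}$;

*(iii)* $\quad K^{-1}\ell_n^{-1}\le\inf\sup\mathbb E\,W_1(\tilde G,G)\le K\ell_n^{-1}$.

*The estimators of Section 2.2 attain the upper bounds.*

The rates in (i) and (iii) are exact. The rate in (ii) is exact up to the constant in the exponent. It is faster than every power of $\log n$ and slower than every power of $n$. The same bounds hold for $\triangle_\Lambda(1)$, because both survival probabilities lie in $[e^{-B},1]$ and $F_T(1)$ is estimable at rate $\sqrt n$.

The lower bounds in (i) and (iii) are proved with an exogenous covariate, and that in (iii) with scalar heterogeneity. For the distribution of individual effects, therefore, neither endogeneity nor unrestricted dimensionality worsens the rate. It equals the rate for a one-dimensional Poisson mixing distribution (Miao et al., 2024).

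The difficulty in (ii) is the extrapolation to individuals who never switch, which recalls the stayers of Graham and Powell (2012). Its proof also shows that, for every large $k$, the spells with fewer than $k$ switches do not identify $F_{T^*}$.

## 4 Conclusion

When a covariate can move back and forth within a spell, single spells identify the distribution of latent types among survivors up to Doob transforms. Simple restrictions remove the part of this ambiguity that matters for policy, while leaving the dimension of the heterogeneity and its dependence on the covariate unrestricted.

Several questions remain. Our results do not cover continuous covariates or lagged effects, and the rates are proved only under Assumption B. The estimator $\hat\vartheta$ is easy to compute, but $\hat\nu$ serves only to establish attainable rates, and its constants are poor. A practical version with confidence sets would be valuable.

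## Appendix A Technical Proofs

A path on $[0,t]$ is a sequence of values $a_0\sim a_1\sim\dots\sim a_N$ with switching times $0<t_1<\dots<t_N<t$. The density of following the path $x$ and surviving to $t$ is

$$e_t(x;\omega)=\mathbf 1\{a_0=x_0\}\prod_{j=1}^Nq_{a_{j-1}a_j}(t_j)\,\exp\Big(-\int_0^tV_{x(u)}(u)\,du\Big)$$

for the type $\omega$, and $f_t^\nu(x)=\int e_t(x;\omega)\,\nu(d\omega)$ for the population. Thus $f^\nu=f_1^\nu$. The same formulas apply to *generalized paths*, for which $0\le t_1\le\dots\le t_N\le t$.

### A.1 Proof of Theorem 1

The Kaplan-Meier formula identifies $\mathbb P(T>t)$ for $t\le\tau$. By D2, the law of $X_{[0,t]}$ given $T>t$ equals its law given $Y>t$. Hence the data determine every $f^\nu_t$ almost everywhere. Conversely, these densities determine the finite-dimensional distributions of the process $X$ killed at $T$. So $\nu$ and $\nu'$ are observationally equivalent exactly when $f_t^\nu=f_t^{\nu'}$ almost everywhere for each $t$.

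*Sufficiency.* By (A.2) in Lemma 1, the law of $X_{[0,t]}$ given $\varepsilon$, $X(t)$ and $T>t$ depends only on $(\Gamma_t(\varepsilon),X(t))$. The measure in the theorem therefore determines $f_t^\nu$.

*Necessity.* Let $\nu,\nu'$ be observationally equivalent and fix $t$. We work on the set of types that obey a bound in M3 common to both. Let $\mathcal S$ be the space of finite signed measures $\sigma$ on this set such that $\int e_t(x;\cdot)\,d\sigma=0$ for every generalized path $x$. By dominated convergence, $f_t^\nu$ and $f_t^{\nu'}$ are continuous in the switching times on the closed simplex. Thus $\nu-\nu'\in\mathcal S$.

Let $\mathcal A$ be the set of bounded Borel functions $F$ of the type such that $F\sigma\in\mathcal S$ for every $\sigma\in\mathcal S$. This is an algebra that contains the constants and is closed under bounded pointwise limits. By the Weierstrass theorem, it contains $1/F$ whenever $F\in\mathcal A$ and $\inf F>0$. It clearly contains $\mathbf 1\{x_0=a\}$. We show that it contains the other coordinates of $\Gamma_t$.

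*Step 1.* Fix $u\in[0,t]$. Call the product of the rates $q(u)$ along a closed walk its weight. Consider first a closed walk that visits every value. After a cyclic rotation it can be inserted into any generalized path, with all its switches at time $u$. The insertion multiplies $e_t$ by the weight, so the weight belongs to $\mathcal A$.

Any closed walk can be spliced into one that visits every value. Its weight is then a ratio of two weights of the first kind, and so belongs to $\mathcal A$. Finally, $c_{ab}(u)$ is the ratio of the weights of $o\to a\to b\to o$ and $o\to b\to o$, where the legs from and to $o$ follow the tree. Hence $c_{ab}(u)$ and its reciprocal belong to $\mathcal A$.

*Step 2.* For a step function $x:[0,t]\to\mathcal X$, put $\Xi(x)=\int_0^t\kappa_{x(u)}(u)\,du$. Fix $a,b\in\mathcal X$ and $\sigma\in\mathcal S$. Since the graph is connected, some generalized path starts at $a$, ends at $b$, and equals $x$ almost everywhere. By Step 1 we may divide out the factors $c$ in (A.2), which gives

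$$\int w_t(a,b)\,e^{-\Xi(x)}\,d\sigma=0\quad\text{for every step function }x.$$

Let $y$ be another step function and let $z\in[0,1]$. Cut $[0,t]$ into $m$ equal intervals. Let $x_m$ follow $y$ on the first fraction $z$ of each interval and follow $x$ on the rest. This is the chattering construction of control theory. Since $\kappa$ is integrable, $\Xi(x_m)\to(1-z)\Xi(x)+z\Xi(y)$ for every type, and the convergence is bounded. Thus

$$\int w_t(a,b)\,e^{-(1-z)\Xi(x)-z\Xi(y)}\,d\sigma=0 .$$

Differentiate at $z=0$, and subtract the same identity for $y\equiv o$, for which $\Xi=0$. We obtain

$$\int \Xi(y)\,w_t(a,b)\,e^{-\Xi(x)}\,d\sigma=0 .$$

For a generalized path $x$, apply this to the measure $\prod_jc_{a_{j-1}a_j}(t_j)\,\sigma$, which lies in $\mathcal S$ by Step 1. By (A.2), $\int\Xi(y)e_t(x;\cdot)\,d\sigma=0$. So $\Xi(y)\in\mathcal A$. In particular, $\int_0^v\kappa_a\in\mathcal A$ for all $a$ and all $v\le t$.

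*Step 3.* The functions found in $\mathcal A$ generate the $\sigma$-field of $\Gamma_t$. By the functional monotone class theorem, $\mathcal A$ contains $F(\Gamma_t)$ for every bounded Borel $F$. Therefore

$$\int F(\Gamma_t)\,e_t(x;\cdot)\,d(\nu-\nu')=0$$

for all $F$ and $x$. This is equality of the joint laws of $(\Gamma_t(\varepsilon),X_{[0,t]})$ on $\{T>t\}$. ∎

### A.2 Proof of Corollary 1

(i) Let two observationally equivalent populations be carried by a Borel set $\mathcal T_0\subset\mathcal T$. For a Borel set $A$, the images under $\Gamma_\tau$ of $\mathcal T_0\cap\{\psi\in A\}$ and $\mathcal T_0\cap\{\psi\notin A\}$ are analytic. They are disjoint by Lemma 1. Disjoint analytic sets are separated by a Borel set (Kechris, 1995, Theorem 14.7). So on $\mathcal T_0$ we have $\{\psi\in A\}=\{\Gamma_\tau\in A'\}$ for some Borel $A'$, and Theorem 1 applies.

(ii) Normalize $g_{x_0}(0)=1$, and put $\tilde g=(1-\eta g)/(1-\eta)$. For small $\eta>0$, the function $\tilde g$ is positive and $\lambda^{\tilde g}=\lambda+O(\eta)\ge0$. By Lemma 1,

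$$e_t(x;\omega)=\eta\, e_t(x;\omega^g)+(1-\eta)\,e_t(x;\omega^{\tilde g}).$$

So the point mass at $\omega$ is observationally equivalent to a population in which $\omega^g$ has positive probability among survivors. ∎

### A.3 Proof of Theorem 2

We check the condition of Corollary 1(i). In parts (i) and (ii) we use $t$ as the horizon.

(i) If $q$ and $q^g$ are constant in time, so is $g_b/g_a$ on every edge. Thus $g_a(u)=\gamma_ag_o(u)$ with constants $\gamma_a>0$, and

$$\lambda_a^g-\lambda_a=-\dot g_o/g_o-(Q\gamma)_a/\gamma_a.$$

Each difference $\lambda_b-\lambda_a$ changes only by a constant, which centering removes.

(ii) If both types satisfy the condition at zero, these constants vanish. Hence the effect functions are unchanged, and $(Q\gamma)_a/\gamma_a$ does not depend on $a$. This ratio is nonpositive where $\gamma$ is largest and nonnegative where $\gamma$ is smallest, so $Q\gamma=0$. By connectedness $\gamma$ is constant, and $q^g=q$.

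The joint law of $q$, the effect functions and $X_{[0,t]}$ given $T>t$ is therefore identified. The process $D$ on $[0,t]$ is a function of these, and (2) gives $F_{T^*}(t)$.

(iii) Suppose that both types have independent components. For an edge $a_1\sim b_1$ of the first component, the ratio $g_{(b_1,a_2)}/g_{(a_1,a_2)}$ does not depend on $a_2$. By connectedness, $g_{(a_1,a_2)}=g^1_{a_1}g^2_{a_2}$. By (3), at almost every time, $\lambda^g-\lambda$ is then a function of $a_1$ plus a function of $a_2$. So the two types share the double differences of their hazards,

$$\theta\,(e^{\beta_1b_1}-e^{\beta_1a_1})(e^{\beta_2b_2}-e^{\beta_2a_2}).$$

These are nonzero when $a_1\ne b_1$ and $a_2\ne b_2$. For $a<b<b'$, the ratio

$$\frac{e^{\beta b'}-e^{\beta b}}{e^{\beta b}-e^{\beta a}}=\frac{\int_b^{b'}e^{\beta(y-b)}dy}{\int_a^be^{\beta(y-b)}dy}$$

is strictly increasing in $\beta$. The double differences thus determine $\beta_1$ and $\beta_2$, and then $\theta$. Hence $\lambda^g=\lambda$, and the law of $(\lambda,X)$ on $\{T>\tau\}$ is identified. The population law follows from

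$$\mathbb E F(\lambda,X)=\mathbb E\big[\mathbf 1\{T>\tau\}e^{\Lambda(\tau|X,\varepsilon)}F(\lambda,X)\big].$$ ∎

### A.4 Proof of Proposition 1

Fix $a$, and write $\langle F\rangle=\int\mathbf 1\{x_0=a\}wF\,d(\nu-\nu')$. Then $|\langle F\rangle|\le2\sup|F|$. The path with no switch gives $|\langle1\rangle|\le\rho\le2$, which settles $k=0$.

Let $k\ge1$. Let each of $m_1,\dots,m_k$ be either the constant function $c$ or the function $c\kappa\mathbf 1_{I_i}$ for an interval $I_i$. We first prove

$$\Big|\Big\langle\prod_{i=1}^k\int_0^1m_i\Big\rangle\Big|\le K^{k}k!\,\rho^{1/8}.\tag{A.1}$$

*Step 1: disjoint intervals.* Let $J_1,\dots,J_k$ be disjoint intervals, and put $h_{il}=2^{-l}|J_i|$. Apply Lemma 2 on $J_i$ with $h=h_{il}$, and take successive differences in $l$. The left sides in that lemma vanish when $l=0$, so

$$\int_{J_i}m_i=\sum_{l\ge0}H_{il},\qquad H_{il}=\iint_{s<s'\text{ in }J_i}R_{il}(s,s')\,p(s,s')\,ds\,ds'.$$

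Here $|H_{il}|\le Kh_{il}$ and $|R_{il}|\le Kh_{il}^{-2}$. The kernels $R_{il}$ are the same for all types with $x_0=a$.

By (4), $\langle\prod_iH_{il_i}\rangle$ is the integral of $f^\nu-f^{\nu'}$ against $\prod_iR_{il_i}$. It is therefore bounded both by $K^k\prod_ih_{il_i}$ and by $K^k\rho\prod_ih_{il_i}^{-2}$. The geometric mean with weights $7/8$ and $1/8$ is $K^k\rho^{1/8}\prod_ih_{il_i}^{5/8}$. Summing over $l_1,\dots,l_k$ gives

$$\Big|\Big\langle\prod_i\int_{J_i}m_i\Big\rangle\Big|\le K^k\rho^{1/8}\prod_i|J_i|^{5/8}.$$

*Step 2: a partition of the cube.* For $u\in[0,1)^k$ with distinct coordinates, let $J_i(u)$ be the largest half-open dyadic subinterval of $[0,1)$ that contains $u_i$ and no other coordinate. These intervals are disjoint. If $k\ge2$, the parent of $J_i(u)$ contains some $u_j$ with $j\ne i$, and hence contains $J_j(u)$. Every point of the box $\prod_iJ_i(u)$ therefore generates the same box. So the boxes partition the cube up to a null set.

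The same observation gives $|J_i(u)|\ge\frac12\min_{j\ne i}|u_i-u_j|$. If $d_1,\dots,d_{k-1}$ are the gaps between the ordered coordinates, it follows that $\prod_i|J_i(u)|\ge2^{-k}\prod_jd_j^2$. Hence

$$\sum_{\text{boxes}}\prod_i|J_i|^{5/8}=\int\prod_i|J_i(u)|^{-3/8}du\le2^kk!\Big(\int_0^1y^{-3/4}dy\Big)^{k-1}\le8^kk!.$$

Summing the bound of Step 1 over the boxes proves (A.1).

*Step 3: the factor $U_2$.* The factors $U_1$ and $U_3$ already have the form $\int_0^1m_i$. Put $Z_l=2^lc\int_0^{2^{-l}}\kappa$ and $Z_{-1}=0$. By B2, $|Z_l-U_2|\le K2^{-l}$. Thus $U_2=\sum_{l\ge0}(Z_l-Z_{l-1})$, and the $l$th term is bounded by $K2^{-l}$.

Expand each factor $U_2$ of $U^\alpha$ in this way. Consider a term whose indices sum to $L$. Its bracket is at most $K^k2^{-L}$, and by (A.1) it is also at most $K^kk!\rho^{1/8}2^L$. The geometric mean with weights $3/4$ and $1/4$ is at most $K^kk!\rho^{1/32}2^{-L/2}$. Summing over the indices completes the proof. ∎

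### A.5 Proof of Theorem 3

**Upper bound in (i).** Divide the numerator and denominator of $\hat\vartheta$ by $nh^2$. Since $\int\phi=0$, we have $\int\phi\kappa=\int\phi(\lambda_1-\lambda_0)$. By (4) and Lemma 2 with $J=[0,1]$, the two means are $d\vartheta+O(h)$ and $d+O(h)$, where $d=\mathbb P(C>1)\mathbb E[wc]\ge1/K$.

Since $\mathbb P(A_i=1)\le Kh$, both variances are at most $K/(nh^3)=Kh^2$. After truncation, $|\hat\vartheta-\vartheta|$ is at most $K$ times the sum of the absolute deviations of the numerator from $d\vartheta$ and of the denominator from $d$. Its mean is thus $O(h)$.

**Upper bounds in (ii) and (iii).** The vector $U$ lies in the box $\mathcal B=[B^{-2},B^2]\times[-2B^3,2B^3]^2$. We have

$$q_{10}-q_{01}=\frac{U_2}{U_1},\qquad q_{10}+q_{01}=\sqrt{(U_2/U_1)^2+4U_1},\qquad \Lambda_1-\Lambda_0=\frac{U_3-U_2}{U_1}.$$

These functions of $U$ are real analytic near $\mathcal B$. Moreover,

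$$e^{-\Lambda_b}=w\exp\{q_{x_0,1-x_0}+(x_0-b)(\Lambda_1-\Lambda_0)\}.$$

So for each value of $x_0$, we have $e^{-\Lambda_b}=wF(U)$ with $F$ analytic near $\mathcal B$. If $\chi$ is 1-Lipschitz and $\chi(0)=0$, then $e^{-\Lambda_0}\chi(\Lambda_1-\Lambda_0)=wF(U)$, where $F$ is bounded by $K$ and is $K$-Lipschitz on $\mathcal B$.

Let $E_k(F)$ be the error of best uniform approximation on $\mathcal B$ by polynomials of degree at most $k$ in each variable. The classical theorems of Bernstein and Jackson give $E_k(F)\le Ke^{-k/K}$ in the analytic case and $E_k(F)\le K/k$ in the Lipschitz case. Expanding in Chebyshev polynomials shows that the absolute coefficients of the best approximation sum to at most $K^k$. Proposition 1 now gives, for $k\ge2$ and simultaneously for all these $F$,

$$\Big|\int\mathbf 1\{x_0=a\}\,wF(U)\,d(\hat\nu-\nu)\Big|\le2E_k(F)+k^{Kk}\,\|f^{\hat\nu}-f^\nu\|_1^{1/32}.$$

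By Lemma 3 and Jensen's inequality, the last term has mean at most $Kk^{Kk}n^{-1/160}$. Take $k=\lfloor\eta\ell_n\rfloor$ with $\eta>0$ small enough that this is $O(n^{-1/320})$.

The analytic case proves (ii). The Lipschitz case proves (iii), by the dual formula for $W_1$ and because the denominator of $G$ is at least $e^{-B}$ under both populations.

**Lower bounds.** We use Le Cam's two-point bound. If two laws of the sample have total variation distance bounded away from one, the minimax risk is at least a constant times the distance between their targets. In all three constructions, $x_0=0$ and $C>1$. The last two use moment matching, as in Lepski, Nemirovski and Spokoiny (1999). For them we take $k=\lceil2\ell_n\rceil$, so that $n2^k/k!\to0$.

**Lower bound in (i).** Let $q_{01}=q_{10}=1$, so that $X$ is independent of the type. We may reveal the whole path of $X$. Divide $[1/2,3/4]$ into $M=\lceil n^{1/5}\rceil$ blocks, each made of three pieces of length $h=1/(12M)$. Put

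$$P(y)=y_1y_2+y_2y_3-y_1y_3 .$$

Draw a fair sign $\zeta$. Given $\zeta$, draw independently for each block a vector $\xi\in\{-1,1\}^3$ with probabilities $\{1+\zeta P(\xi)/4\}/8$. Define the hazards as follows:

- On the three pieces of a block, $\lambda_1-\lambda_0$ equals $\xi_1$, $\xi_2+\zeta h/4$ and $\xi_3$. Outside the blocks it is zero.
- Up to time $3/4$, $\lambda_0=3/2$.
- After time $3/4$, $\lambda_0=\mathbf 1\{\zeta=-1\}$ under $\nu_+$, and $\lambda_0=\mathbf 1\{\zeta=1\}$ under $\nu_-$.

Both populations satisfy Assumption B. Given $\zeta$, the mean of $\int\phi(\lambda_1-\lambda_0)$ is $\zeta Mh^2/4=\zeta h/48$. Hence $\vartheta(\nu_\pm)=\pm(h/48)\tanh(1/8)$.

For a path $x$ and a block, let $y_i$ be the time spent at value 1 during piece $i$. With $\tanh$ applied coordinatewise,

$$L_\zeta(x):=\mathbb E\big[e^{-\int x(\lambda_1-\lambda_0)}\,\big|\,\zeta\big]=\prod_{\text{blocks}}e^{-\zeta hy_2/4}\Big\{1+\frac\zeta4P(\tanh y)\Big\}\prod_{i=1}^3\cosh y_i .$$

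Therefore

$$\log\frac{L_+}{L_-}=\sum_{\text{blocks}}\Big\{\frac{P(y)-hy_2}{2}+O(h^4)\Big\}.$$

If $x$ switches at most once in a block, then $y$ or its reversal has the form $(v,0,0)$, $(h,v,0)$ or $(h,h,v)$. In each case $P(y)=hy_2$. So $|\log(L_+/L_-)|\le K(h^3+h^2N_2)$, where $N_2$ counts the blocks with at least two switches. The variable $N_2$ is binomial with mean $O(h)$. Thus $\log(L_+/L_-)$ is bounded and has mean square $O(h^5)$.

Given $X=x$, the two laws of $T$ agree on $[0,3/4]$. Beyond that time they are proportional, with the same constant, to $L_+\mu_0+L_-\mu_1$ and $L_-\mu_0+L_+\mu_1$, where $\mu_z$ is the law of the remaining spell under the constant hazard $z$. The log likelihood ratio is therefore at most $|\log(L_+/L_-)|$ in absolute value. The chi-squared divergence is $O(h^5)=O(1/n)$ for one observation, and so is bounded for the sample. This proves the bound.

**Lower bound in (ii).** Put $z_j=1+j/k$ for $0\le j\le k$. Draw $j$ with probability $\pi_j$ proportional to $\binom kj/z_j$. The normalizing sum is at most $2^k$. Set

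$$q_{01}=q_{10}=z_j,\qquad\lambda_0=2-z_j,\qquad\lambda_1(u)=\lambda_0+Z\,\mathbf 1\{u>1/2\},$$

where $Z$ indicates that $j$ is even under $\nu_+$, and that $j$ is odd under $\nu_-$.

Let $\mu_N=\sum_j(-1)^j\pi_jz_j^N$. A $k$th difference annihilates polynomials of degree below $k$, so $\mu_1=\dots=\mu_k=0$. On the other hand,

$$\mu_0\ge2^{-k}\,k\int_0^1y^{k-1}(1-y)^k\,dy=2^{-k}\binom{2k}k^{-1}\ge8^{-k}.$$

Consider a path on $[0,t]$ with $N$ switches that spends time $v$ at value 1 after time $1/2$. Its survival density is $e_t(x;\omega)=z_j^Ne^{-2t-Zv}$. The density of exit at $t$ is this quantity times $\lambda_{x(t)}(t)$.

If $N=0$, neither density involves $Z$. If $1\le N<k$, their differences between the two populations are linear combinations of $\mu_N$ and $\mu_{N+1}$, and so vanish. The two laws therefore agree on spells with fewer than $k$ switches. The remaining spells have probability at most $2^k/k!$, so the distance between the laws of the samples tends to zero.

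Finally, $1-F_{T^*}(1)=\mathbb E\,e^{z_j-2-Z/2}$. For large $k$, its two values differ by

$$e^{-2}(1-e^{-1/2})\Big|\sum_{N\ge0}\frac{\mu_N}{N!}\Big|\ge\frac1K\Big(8^{-k}-\sum_{N>k}\frac{2^N}{N!}\Big)\ge e^{-Kk}.$$

**Lower bound in (iii).** Let $q_{01}=q_{10}=1$, $\lambda_0=0$ and $\lambda_1(u)=(j/k)\mathbf 1\{u>1/2\}$. Let $j$ be binomial $(k,1/2)$, conditioned to be even under $\nu_+$ and odd under $\nu_-$. The supports of the two distributions $G$ are at distance $1/(2k)$, so $W_1\ge1/(2k)$.

Given $X=x$, and with $v$ as above, the two survival functions differ by $2^{1-k}(1-e^{-v/k})^k$. This difference is nondecreasing in $t$ and is at most $2(2k)^{-k}$. The total variation distance for one observation is therefore at most $2(2k)^{-k}=o(1/n)$. ∎

### A.6 Lemmas

**Lemma 1.** *Let $w_t(a,b)=\mathbf 1\{a=x_0\}\{r_b(t)/r_a(0)\}\exp(-\int_0^tV_o)$. For every generalized path,*

$$e_t(x;\omega)=w_t(a_0,a_N)\prod_{j=1}^Nc_{a_{j-1}a_j}(t_j)\,\exp\Big(-\int_0^t\kappa_{x(u)}(u)\,du\Big),\tag{A.2}$$

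*and $e_t(x;\omega^g)=e_t(x;\omega)\,g_{a_N}(t)/g_{a_0}(0)$. Two types have the same $\Gamma_\tau$ if and only if one is a Doob transform of the other.*

*Proof.* For positive Lipschitz $g$, telescoping gives

$$\prod_j\frac{g_{a_j}(t_j)}{g_{a_{j-1}}(t_j)}=\frac{g_{a_N}(t)}{g_{a_0}(0)}\exp\Big(-\int_0^t\frac{\dot g_{x(u)}(u)}{g_{x(u)}(u)}\,du\Big).$$

Taking $g=r$ and using $q_{ab}=c_{ab}r_b/r_a$ proves (A.2). By (3), $V_a^g=V_a-\dot g_a/g_a$, which proves the second identity.

Since $r_a^g=r_ag_a/g_o$, a Doob transform preserves $c$ and $\kappa$. Conversely, suppose that $\omega'$ has the same signature as $\omega$. Put $g_o(u)=\exp\int_0^u(V_o-V_o')$ and $g_a=g_or_a'/r_a$. Equality of the $c_{ab}$ gives $q'=q^g$, and equality of the $\kappa_a$ gives $V'=V^g$. So $\omega'=\omega^g$. ∎

**Lemma 2.** *Let $I,J\subset[0,1]$ be intervals, let $0<h\le|J|$, and let $J_h=\{s\in J:s+h\in J\}$. Under B1–B2,*

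$$\int_{J_h}\int_0^1p(s,s+hv)\,dv\,ds=c|J|+O(h),$$

$$\frac\iota h\int_{J_h\cap I}\int_0^1(6-12v)\,p(s,s+hv)\,dv\,ds=c\int_{J\cap I}\kappa+O(h),$$

*with constants that depend only on $B$.*

*Proof.* We have $p(s,s+hv)=c\{1-\iota\int_s^{s+hv}\kappa+O(h^2)\}$, which gives the first claim. The set $I'=J_h\cap I$ is an interval. For $0\le y\le h$, its shift $I'+y$ differs from $J\cap I$ by a set of measure at most $3h$. Hence

$$\int_{I'}\int_s^{s+hv}\kappa(u)\,du\,ds=\int_0^{hv}\!\int_{I'+y}\kappa(u)\,du\,dy=hv\int_{J\cap I}\kappa+O(h^2).$$

The second claim follows from $\int_0^1(6-12v)\,dv=0$ and $\int_0^1v(6-12v)\,dv=-1$. ∎

**Lemma 3.** *Under Assumptions M, D and B, $\mathbb E\|f^{\hat\nu}-f^\nu\|_1\le Kn^{-1/5}$.*

*Proof.* We first bound the size of $\mathcal N_n$ by Maurey's sampling argument. The paths with $N$ switches have total measure $2/N!$, and on them $e_1\le B^N$. The empirical law of $m^2$ independent draws from $\nu$ therefore has a density within $K/m$ of $f^\nu$ in expected $L^1$ distance.

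The cumulative hazards $\int_0^\cdot\lambda_a$ are $B$-Lipschitz. So there is a set of at most $e^{Km}$ admissible types such that every admissible type shares $x_0$ with one of them and is within $1/m$ of it in its rates and, uniformly, in its cumulative hazards. This replacement changes $e_1$ by at most $K(N+1)B^N/m$. We obtain a $K/m$-net with at most $e^{Km^3}$ elements, so $\log|\mathcal N_n|\le Kn^{3/5}$.

Next, $\mathbb P(Y>1)\ge e^{-B}/B$. Given the number of spells with $Y_i>1$, their paths are independent with law proportional to $P_\nu$. Bitouzé, Laurent and Massart (1999) prove that

$$\mathbb P\Big(\sqrt n\,\sup_t\,\mathbb P(C>t)\,|\hat F_T(t)-F_T(t)|>z\Big)\le2.5\,e^{-2z^2+K_0z}$$

for an absolute constant $K_0$. Hence $\mathbb E|\hat F_T(1)-F_T(1)|\le Kn^{-1/2}$. Hoeffding's inequality and a union bound now show that $R=\max_{A\in\mathcal Y_n}|\hat P(A)-P_\nu(A)|$ has mean at most $Kn^{-1/5}$.

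Let $\nu'\in\mathcal N_n$ satisfy $\|f^{\nu'}-f^\nu\|_1\le n^{-1/5}$. By the definitions of $\mathcal Y_n$ and $\hat\nu$,

$$\|f^{\hat\nu}-f^{\nu'}\|_1\le2\max_{\mathcal Y_n}|P_{\hat\nu}-P_{\nu'}|\le4\max_{\mathcal Y_n}|P_{\nu'}-\hat P|\le4n^{-1/5}+4R.$$ ∎

## References

Abbring, J. H. and G. J. van den Berg (2003): "The Nonparametric Identification of Treatment Effects in Duration Models," *Econometrica*, 71, 1491–1517.

Bitouzé, D., B. Laurent, and P. Massart (1999): "A Dvoretzky–Kiefer–Wolfowitz Type Inequality for the Kaplan–Meier Estimator," *Annales de l'Institut Henri Poincaré B*, 35, 735–763.

Bonev, P. (2020): "Nonparametric Identification in Nonseparable Duration Models with Unobserved Heterogeneity," working paper, University of St. Gallen.

Botosaru, I. (2020): "Nonparametric Analysis of a Duration Model with Stochastic Unobserved Heterogeneity," *Journal of Econometrics*, 217, 112–139.

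Brinch, C. N. (2007): "Nonparametric Identification of the Mixed Hazards Model with Time-Varying Covariates," *Econometric Theory*, 23, 349–354.

Browning, M. and J. M. Carro (2014): "Dynamic Binary Outcome Models with Maximal Heterogeneity," *Journal of Econometrics*, 178, 805–823.

Conforti, G. and C. Léonard (2017): "Reciprocal Classes of Random Walks on Graphs," *Stochastic Processes and their Applications*, 127, 1870–1896.

Diaconis, P. and D. Freedman (1980): "De Finetti's Theorem for Markov Chains," *Annals of Probability*, 8, 115–130.

Elbers, C. and G. Ridder (1982): "True and Spurious Duration Dependence: The Identifiability of the Proportional Hazard Model," *Review of Economic Studies*, 49, 403–409.

Graham, B. S. and J. L. Powell (2012): "Identification and Estimation of Average Partial Effects in 'Irregular' Correlated Random Coefficient Panel Data Models," *Econometrica*, 80, 2105–2152.

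Heckman, J. J. and B. Singer (1984): "The Identifiability of the Proportional Hazard Model," *Review of Economic Studies*, 51, 231–241.

Heckman, J. J. and C. R. Taber (1994): "Econometric Mixture Models and More General Models for Unobservables in Duration Analysis," *Statistical Methods in Medical Research*, 3, 279–299.

Hernán, M. A. (2010): "The Hazards of Hazard Ratios," *Epidemiology*, 21, 13–15.

Kechris, A. S. (1995): *Classical Descriptive Set Theory*, Springer.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999): "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

Liu, X. (2026): "What Do Survival Data Identify About Individuals? Latent Mechanisms and Sharp Identified Sets," arXiv:2603.24276.

Maclure, M. (1991): "The Case-Crossover Design: A Method for Studying Transient Effects on the Risk of Acute Events," *American Journal of Epidemiology*, 133, 144–153.

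Miao, Z., W. Kong, R. K. Vinayak, W. Sun, and F. Han (2024): "Fisher–Pitman Permutation Tests Based on Nonparametric Poisson Mixtures with Application to Single Cell Genomics," *Journal of the American Statistical Association*, 119.

Ruf, J. and J. L. Wolter (2020): "Nonparametric Identification of the Mixed Hazard Model Using Martingale-Based Moments," *Econometric Theory*, 36, 331–346.

Smolyak, S. A. (1963): "Quadrature and Interpolation Formulas for Tensor Products of Certain Classes of Functions," *Soviet Mathematics Doklady*, 4, 240–243.

Su, J.-H. (2019): "Counterfactual Inference in Duration Models with Random Censoring," arXiv:1902.08502.

Yatracos, Y. G. (1985): "Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy," *Annals of Statistics*, 13, 768–774.
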